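\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title{A short proof of two multivariate central limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
E.~Meckes bounded the distance, measured by $C^2$ test functions, between a
standard Gaussian vector in $\R^k$ and the projection of a random vector in
$\R^n$ onto $k$ orthonormal directions. The coordinates have mean zero and
variance one, and are either independent, or exchangeable with each direction
orthogonal to $(1,\ldots,1)$. We give one short, self-contained proof of both
bounds, with no loss in either. It uses a single Gaussian integration by parts
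and a coupling for which the usual error matrix is zero in the independent
case, and is a multiple of the identity plus a small matrix of rank at most one
in the exchangeable case.
\end{abstract}
\maketitle

\section{Introduction}

A projection of a random vector with independent coordinates is nearly Gaussian
when no coordinate contributes much to it. Meckes \cite{M07} made this
quantitative for projections of rank $k$, and proved a companion result for
exchangeable coordinates. Her proofs apply the exchangeable pairs theorem of
\cite{CM} and then estimate the fluctuations of a conditional covariance matrix
entry by entry. This note proves both results without either step.

Let $\theta_1,\ldots,\theta_k$ be orthonormal vectors in $\R^n$, and collect
their $r$th coordinates in the vector
$v_r=(\theta_1^r,\ldots,\theta_k^r)\in\R^k$. Orthonormality says that
$\sum_rv_rv_r^T=I$, and the projection of $X=(X_1,\ldots,X_n)$ is
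$$S=\big(\inprod{\theta_1}{X},\ldots,\inprod{\theta_k}{X}\big)
=\sum_{r=1}^nX_rv_r.$$
Throughout, $Z$ is a standard Gaussian vector in $\R^k$ and $|\cdot|$ is the
Euclidean norm. For a compactly supported $C^2$ function $g$ on $\R^k$ with
Hessian $H_g$, put
$$M_1(g)=\sup_x|\nabla g(x)|,\qquad M_2(g)=\sup_x\|H_g(x)\|_{op}.$$
The bounds of \cite{M07} also use $|g|_1=\max_i\|\partial_ig\|_\infty$,
$|g|_2=\max_{i,j}\|\partial_i\partial_jg\|_\infty$ and the $\ell_p$ norms of
the $\theta_i$. By H\"older's inequality,
\begin{equation}\label{norms}
\begin{gathered}
M_1(g)\le\sqrt k\,|g|_1,\qquad M_2(g)\le k|g|_2,\\
\sum_{r=1}^n|v_r|^3\le\sqrt k\sum_{i=1}^k\|\theta_i\|_3^3,\qquad
\|\theta_i\|_4\ge n^{-1/4}.
\end{gathered}
\end{equation}

\begin{thm}\label{ind}
Suppose that $X_1,\ldots,X_n$ are independent, with $\E X_r=0$, $\E X_r^2=1$
and $\E|X_r|^3<\infty$, and that the $\theta_i$ are orthonormal. Every
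$g\in C_c^2(\R^k)$ satisfies
$$\big|\E g(S)-\E g(Z)\big|\le\frac23M_2(g)\sum_{r=1}^n|v_r|^3\,\E|X_r|^3.$$
\end{thm}

By \eqref{norms}, the right-hand side is at most
$$\frac23k^{3/2}|g|_2\Big(\max_r\E|X_r|^3\Big)\sum_{i=1}^k\|\theta_i\|_3^3.$$
The bound in Theorem 2 of \cite{M07} is this expression with $\frac43k^2$ in
place of $\frac23k^{3/2}$, plus a nonnegative term involving fourth moments.
So Theorem \ref{ind} contains that theorem and its identically distributed
case, \cite[Theorem 1]{M07}. For example, if all $|\theta_i^r|=n^{-1/2}$ and
the third moments and $|g|_2$ are bounded, the error is $O(k^{5/2}/\sqrt n)$.

The second result replaces independence by exchangeability.

\begin{thm}\label{exch}
Suppose that $n\ge4$ and that $(X_1,\ldots,X_n)$ is exchangeable, with
$\E X_1=0$, $\E X_1^2=1$ and $\mu=\E X_1^4<\infty$. Put
$$\rho_2=\big|\E(X_1^2-1)(X_2^2-1)\big|,\qquad
\rho_4=\big|\E X_1X_2X_3X_4\big|.$$
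If the $\theta_i$ are orthonormal and $\sum_r\theta_i^r=0$ for all $i$, then
every $g\in C_c^2(\R^k)$ satisfies
$$\big|\E g(S)-\E g(Z)\big|\le
\sqrt k\,M_1(g)\Big(\sqrt{\rho_2}+\sqrt{\rho_4}+6\sqrt{\frac\mu n}\,\Big)
+6M_2(g)\,\E|X_1|^3\sum_{r=1}^n|v_r|^3.$$
\end{thm}

By \eqref{norms}, this bound is at most
$$k|g|_1\big(\sqrt{\rho_2}+\sqrt{\rho_4}\big)
+6|g|_1\sqrt\mu\,\Big(\sum_{i=1}^k\|\theta_i\|_4\Big)^2
+6k^{3/2}|g|_2\,\E|X_1|^3\sum_{i=1}^k\|\theta_i\|_3^3.$$
This gives Theorem 4 of \cite{M07} with its unspecified constants equal to
$a=1$ and $b=c=6$, and with $k^{3/2}$ in place of $k^2$. (The conditions
$n\ge4$ and $\mu<\infty$ only ensure that the bound there is defined and
finite.)

A change of variables covers directions which are not orthonormal.

\begin{cor}\label{lin}
Let $\theta_1,\ldots,\theta_k$ be linearly independent. Write their Gram matrix
as $C=BB^T$ with $B$ square, let $\lambda$ be its largest eigenvalue, and put
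$\eta_i=\sum_j(B^{-1})_{ij}\theta_j$. Under the other hypotheses of Theorem
\ref{ind} or Theorem \ref{exch}, the corresponding bound holds for
$S=(\inprod{\theta_i}{X})_{i=1}^k$, with $Z$, $M_1(g)$, $M_2(g)$ and $v_r$
replaced by $BZ$, $\sqrt\lambda M_1(g)$, $\lambda M_2(g)$ and
$(\eta_1^r,\ldots,\eta_k^r)$.
\end{cor}

This yields Theorems 3 and 5 of \cite{M07} with the norms of the
orthonormalized vectors $\eta_i$ on the right, which is the form that the
argument given there supports. The printed statements have the norms of the
$\theta_i$ instead, and in that form they are false; see the remark in
Section 2.

\medskip

The tools used here are known. Gaussian interpolation goes back to Slepian and
Stein. The hypotheses of Lemma \ref{main} below describe a Stein coupling in
the sense of Chen and R\"ollin \cite{CR}, and the lemma is a multivariate
relative of their Corollary 2.2. Moving a derivative onto the Gaussian density
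is the standard way to prove regularity for the Stein equation; see
\cite[Lemma 2]{M09}. Theorem \ref{ind} itself is known with $0.94$ in place of
$\frac23$, by Rai\v c \cite[(3.4)]{Ra}. His proof combines third-derivative
estimates for Gaussian smoothings with two expansions around the sum with one
term deleted. For $C^3$ test functions, R\"ollin \cite[Theorems 3.1 and
3.3]{Ro} uses interpolation to treat independent coordinates and exchangeable
coordinates with sum zero. In the latter case he uses a transposition together
with a second, auxiliary permutation involving four indices. Tropp
\cite[Section 3]{T} treats independent scalar sums and $C^3$ test functions by
interpolation and an exchangeable triple.

The simplification comes from the choice of coupling. When $X_r$ is replaced by
a new value, the exchangeable pairs method weights the move by the difference
of the two values. This puts $X_r^2$ into the conditional covariance and leads
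to the fluctuation estimates. Weighting by the old value, as in \cite{Ro},
calls for an auxiliary coupling to avoid those estimates. We weight by the
\emph{new} value alone; in the exchangeable case this is R\"ollin's
transposition coupling run backwards. The conditional matrix is then exactly
$I$ in the independent case, and exactly $\sigma^2I+SS^T/n$ in the exchangeable
case, where $\sigma^2$ is the empirical variance of $X$. One first-order
expansion then suffices, and the proof needs no Stein equation, third
derivative or auxiliary coupling.

\section{Proofs}

\begin{proof}[Proof of Corollary \ref{lin} from Theorems \ref{ind} and
\ref{exch}]
The $\eta_i$ have Gram matrix $B^{-1}C(B^{-1})^T=I$, and their coordinates sum
to zero if those of the $\theta_i$ do. Apply the theorems to the $\eta_i$ and
to $h(x)=g(Bx)$. The projection on the $\eta_i$ is $B^{-1}S$, and
$\|B\|_{op}^2=\lambda$ gives $M_1(h)\le\sqrt\lambda M_1(g)$ and
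$M_2(h)\le\lambda M_2(g)$.
\end{proof}

\medskip

{\bf Remark:} The following example, which is not used elsewhere, shows that
the $\eta_i$ are needed. Let the $X_r$ be independent uniform signs. Take
$0<\varepsilon<1$, an even $m\ge\varepsilon^{-6}$, and $n=m+2$. Let
$w=(e_1-e_2)/\sqrt2$, and let $u$ have first two coordinates $0$ and the others
$\pm m^{-1/2}$, with sum zero. Put $\theta_1=u$ and
$\theta_2=\sqrt{1-\varepsilon^2}\,u+\varepsilon w$. Fix a nonzero $C^2$
function $\varphi\ge0$ supported in $(0,1)$, and set
$$g(x)=\varepsilon^2\varphi(x_1)\,
\varphi\big((x_2-\sqrt{1-\varepsilon^2}\,x_1)/\varepsilon\big).$$
Then $g(S)=0$ because $\inprod wX\in\{0,\pm\sqrt2\}$, while
$\E g(BZ)=\varepsilon^2(\E\varphi(Z_1))^2$. On the other hand, $\lambda\le2$,
$M_1(g)=O(\varepsilon)$, $M_2(g)=O(1)$, $\|\theta_i\|_3^3\le2\varepsilon^3$,
$\|\theta_i\|_4^4\le2\varepsilon^4$ and $\rho_2=\rho_4=0$. The bounds printed
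in Theorems 3 and 5 of \cite{M07} are therefore $O(\varepsilon^3)$, and they
fail for small $\varepsilon$.

\medskip

Both theorems come from the next lemma. One should think of $\xi_r$ as a new
value for the $r$th coordinate, and of $D_r$ as the resulting change in $S$.

\begin{lem}\label{main}
Let $Y$ be a random vector in $\R^n$ and $S=\sum_rY_rv_r$. Suppose that for
each $r$ there are random $\xi_r\in\R$ and $D_r\in\R^k$, with finite third
moments, such that
\begin{enumerate}
\item[(a)] $\E[\xi_r\,|\,Y]=0$;
\item[(b)] $(\xi_r,S+D_r)$ has the same law as $(Y_r,S)$.
\end{enumerate}
Put $T=\sum_r\E[\xi_rv_rD_r^T\,|\,Y]$. Then for $g\in C_c^2(\R^k)$,
$$\big|\E g(S)-\E g(Z)\big|\le M_1(g)\,\E\|T-I\|_{HS}
+\frac13M_2(g)\sum_r|v_r|\,\E\big[|\xi_r||D_r|^2\big],$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{lem}

\begin{proof}
Take $Z$ independent of everything else. For $0\le t\le\pi/2$ write $c=\cos t$,
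$s=\sin t$ and $W=cS+sZ$. The function $g_r=\inprod{v_r}{\nabla g}$ is
$M_2(g)|v_r|$-Lipschitz, and
$$\frac d{dt}\E g(W)=c\,\E\inprod Z{\nabla g(W)}-s\sum_r\E\big[Y_rg_r(W)\big].$$
Use (b) and (a), then the fundamental theorem of calculus, and then Gaussian
integration by parts in $Z$:
\begin{align*}
s\,\E\big[Y_rg_r(W)\big]&=s\,\E\big[\xi_r\big(g_r(W+cD_r)-g_r(W)\big)\big]\\
&=sc\int_0^1\E\big[\xi_r\inprod{D_r}{\nabla g_r(W+ucD_r)}\big]\,du\\
&=c\int_0^1\E\big[\xi_r\inprod{D_r}Z\,g_r(W+ucD_r)\big]\,du.
\end{align*}
Since $\E|\inprod{d}{Z}|=\sqrt{2/\pi}\,|d|$ for fixed $d$, replacing
$W+ucD_r$ by $W$ in the last line changes it by at most
$c^2M_2(g)|v_r|\,\E[|\xi_r||D_r|^2]/\sqrt{2\pi}$. After this replacement,
conditioning on $(Y,Z)$ shows that the sum over $r$ is
$c\,\E\inprod{TZ}{\nabla g(W)}$. Hence
$$\Big|\frac d{dt}\E g(W)\Big|\le c\,M_1(g)\,\E|(I-T)Z|
+\frac{c^2}{\sqrt{2\pi}}M_2(g)\sum_r|v_r|\,\E\big[|\xi_r||D_r|^2\big].$$
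By Cauchy--Schwarz conditionally on $Y$, $\E|(I-T)Z|\le\E\|T-I\|_{HS}$. Now
integrate over $[0,\pi/2]$, using $\int c\,dt=1$ and
$\int c^2\,dt=\pi/4<\sqrt{2\pi}/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ind}]
Let $Y=X$, let $\xi_r$ be a copy of $X_r$ independent of $X$, and let
$D_r=(\xi_r-X_r)v_r$. Conditions (a) and (b) hold by independence. Since
$\E[\xi_r(\xi_r-X_r)\,|\,X]=1$, we have $T=\sum_rv_rv_r^T=I$. Finally,
$$\E\big[|\xi_r|(\xi_r-X_r)^2\big]=\E|X_r|^3+\E|X_r|\le2\,\E|X_r|^3,$$
because $\E|X_r|\le1\le\E|X_r|^3$. Apply Lemma \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exch}]
Put $\bar X=\frac1n\sum_rX_r$, $Y_r=X_r-\bar X$ and
$\sigma^2=\frac1n\sum_rY_r^2$. Then $Y$ is exchangeable and $\sum_rY_r=0$. As
$\sum_rv_r=0$, we still have $S=\sum_rY_rv_r$. Let $J$ be uniform on
$\{1,\ldots,n\}$ and independent of $X$, and set
$$\xi_r=Y_J,\qquad D_r=(Y_J-Y_r)(v_r-v_J).$$
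Condition (a) holds since $\sum_jY_j=0$. Condition (b) holds since swapping
$Y_r$ and $Y_J$ preserves the law of $Y$ and turns $(Y_r,S)$ into
$(\xi_r,S+D_r)$. Moreover,
$$T=\frac1n\sum_{r,j}(Y_j^2-Y_jY_r)(v_rv_r^T-v_rv_j^T)=\sigma^2I+\frac1nSS^T,$$
because the two cross terms contain the factors $\sum_rv_r=0$ and
$\sum_jY_j=0$. Thus $\|T-I\|_{HS}\le\sqrt k\,|\sigma^2-1|+|S|^2/n$.

We have $\sigma^2-1=\frac1n\sum_r(X_r^2-1)-\bar X^2$. Expanding the powers
gives
$$\E\Big(\frac1n\sum_r(X_r^2-1)\Big)^2\le\rho_2+\frac\mu n,\qquad
\E\bar X^4\le\rho_4+\frac{6\mu}n.$$
For the second inequality, at most $6n^3$ quadruples of indices contain a
repetition, and each has expectation at most $\mu$ by H\"older's inequality.
Also, $\sum_r|v_r|^2=k$ and $\sum_{r\ne j}\inprod{v_r}{v_j}=-k$, so
$\E|S|^2=k(1-\E X_1X_2)\le2k$. Since $k\le n$ and $\mu\ge1$, it follows that
$\E|S|^2/n\le2\sqrt{k\mu/n}$. By Cauchy--Schwarz and $1+\sqrt6+2<6$,
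$$\E\|T-I\|_{HS}\le\sqrt k\,\Big(\sqrt{\rho_2}+\sqrt{\rho_4}
+6\sqrt{\frac\mu n}\,\Big).$$

For the remaining term of the lemma, $Y_j=X_j-\bar X$ and $Y_j-Y_r=X_j-X_r$
both have $L_3$ norm at most $2(\E|X_1|^3)^{1/3}$. Hence
\begin{align*}
\sum_r|v_r|\,\E\big[|\xi_r||D_r|^2\big]
&\le\frac{8\,\E|X_1|^3}n\sum_{r,j}|v_r||v_r-v_j|^2\\
&=\frac{8\,\E|X_1|^3}n\sum_{r,j}\big(|v_r|^3+|v_r||v_j|^2\big)
\le16\,\E|X_1|^3\sum_r|v_r|^3,
\end{align*}
using $\sum_jv_j=0$ and then $xy^2\le\frac13x^3+\frac23y^3$ for $x,y\ge0$.
Since $16/3<6$, Lemma \ref{main} gives the theorem.
\end{proof}

\end{document}
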